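# The Cost of Predicting the Minimizer Selected by the Subgradient Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a linear program with a bounded feasible set, Sreedharan's subgradient projection algorithm converges to one of the minimizers. We determine the cost of locating this particular minimizer, by any means, to within $\eta$ times the diameter of the feasible set. When the tolerance of the algorithm is zero or sufficiently small, the cost is at most $\eta^{-1}$ times a polynomial in $\log(1/\eta)$ and the size of the data. It is shown that the exponent $1$ cannot be lowered. If the constraints are given by a separation oracle, this holds unconditionally, for randomized procedures and in dimension $O(\log(1/\eta))$. If they are listed, it holds for deterministic procedures under the strong exponential time hypothesis. The proof makes the descent path decode Reed–Solomon codes.

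## 1. Introduction

This note asks how well one can foresee which minimizer the subgradient projection algorithm will find. The notation is mostly that of [19], and everything we need is restated in Section 2.

The objective functions in [17, 18] were strictly convex, so there was only one minimizer. In [19] Sreedharan removed this hypothesis. His Theorem 4.2 concerns a piecewise affine convex function that is coercive on a polyhedron. It says that the algorithm stops at a minimizer or clusters only at minimizers. One would like to complete the theorem by identifying the minimizer selected. For general convex objectives there may be no limit to identify [4]. We consider linear objectives on polytopes, where the limit always exists.

Running the algorithm is an expensive way to find the limit. With tolerance zero it is the steepest descent gravitational method [5] with a ball of radius zero, which can take exponentially many steps [14]. A step count does not exclude shortcuts, however, and there is one. The implicit Euler scheme has first order accuracy on convex gradient flows, by results of Rulla [16] and of Nochetto, Savaré and Verdi [15]. From their estimate we deduce that, for zero or small tolerance, relative accuracy $\eta$ costs $\eta^{-1}$, up to polynomial factors.

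Our main result is that no procedure has a smaller exponent. We prove this unconditionally when the constraints are given by an oracle. When they are listed, we prove it under the strong exponential time hypothesis.

The closest earlier results concern the simplex method. Disser and Skutella [6] and Adler, Papadimitriou and Rubinstein [2] showed that its path can be hard to predict. Fearnley and Savani [7] proved that finding the solution selected by Dantzig's rule is PSPACE-complete. Those results distinguish polynomial from superpolynomial cost. Here the cost is polynomial in $1/\eta$ and the question is its degree, so the reduction can afford to lose almost nothing. We know of no earlier lower bound on this degree that applies to all procedures.

Several ingredients are borrowed. Repeated folding is the mechanism of the Klee–Minty cube [12], and making a linear program evaluate a circuit is standard. The partial sums of Section 4 are those of the sum-check protocol [13]. That they can be encoded with little overhead was used in [3, 20]. The interpolation argument in the proof of Theorem 2.3 comes from [1, 11]. The new ingredient is the use of a code to enlarge the displacement that a descent path leaves behind.

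## 2. Main Results

Let (P) be the problem of minimizing $c\cdot x$ on
$$X=\{x\in\mathbb R^d\mid g_i(x)\le 0,\ i=1,\dots,m\},$$
where the $g_i$ are affine and $X$ is bounded. A starting point $x_0\in X$ is part of the problem. All data are rational, and $L\ge 2$ bounds the number of bits in $c$, in $x_0$, and in each single $g_i$. In particular $d\le L$. Let $X^*$ be the set of minimizers and $R=\operatorname{dist}(x_0,X^*)$. Write $N[S]$ for the point of least Euclidean norm in a closed convex set $S$, and put
$$C_\varepsilon(x)=\operatorname{cone}\{\nabla g_i\mid g_i(x)\ge-\varepsilon\}.$$
For (P), the subgradient projection algorithm has the following form.

**2.1. Algorithm.**

*Step 1:* If $x_k\in X^*$, stop.

*Step 2:* Choose $\varepsilon_k\ge0$ such that $s_k=N[c+C_{\varepsilon_k}(x_k)]\ne0$.

*Step 3:* Put $\alpha_k=\max\{\alpha\mid x_k-\alpha s_k\in X\}$ and $x_{k+1}=x_k-\alpha_ks_k$. Return to Step 1.

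An *$\varepsilon$-run* is a sequence produced in this way, with all $\varepsilon_k\le\varepsilon$, which terminates or clusters only at minimizers. Sreedharan obtains $\varepsilon_k$ by reducing an initial tolerance $\varepsilon$, and by [19, Theorem 4.2] the result is an $\varepsilon$-run. We use nothing else about his rule.

By Lemma 3.1 every $\varepsilon$-run has a limit, the limit of a finite run being its last term. The $0$-run is unique, and we denote its limit by $x^*$. An *$(\varepsilon,\eta)$-prediction* is a point within $\eta\operatorname{diam}X$ of the limit of some $\varepsilon$-run. Throughout, $1/\eta$ is an integer greater than $1$.

The constraints may be listed, or they may be given by a *separation oracle*. Such an oracle takes a rational point and either reports that it lies in $X$ or returns a $g_i$ that is positive there. In both cases $c$, $x_0$, $L$ and $\eta$ are given, and some minimizer can be found in polynomial time [8].

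**2.2. Theorem.** *There are an absolute constant $a$ and a deterministic procedure that returns a point within $\eta R$ of the limit of every $\varepsilon$-run with $\varepsilon\le\eta^22^{-L^a}$. It makes $O(\eta^{-1}(L+\log(1/\eta))^a)$ oracle calls. With listed constraints it takes time $O(\eta^{-1}(L+m+\log(1/\eta))^a)$.*

The next two theorems are the main results. They hold for every fixed tolerance, including zero.

**2.3. Theorem.** *Fix $\varepsilon\ge0$ and $0<\delta<1$. There is a constant $K$ such that, for all sufficiently small $\eta$, there is a finite family of problems* (P)*, with separation oracles, having these properties.*

(i) *All members have the same $c$, $x_0$ and $X^*$, and $X^*$ is a segment. Moreover $d\le K\log(1/\eta)$ and $L\le(\log(1/\eta))^K$.*

(ii) *For every randomized procedure making at most $\eta^{-1+\delta}$ oracle calls, there is a member on which it returns an $(\varepsilon,\eta)$-prediction with probability at most $1/2$.*

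The *strong exponential time hypothesis* (SETH) [9] asserts that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $n$ variables cannot be decided in deterministic time $O(2^{(1-\delta)n})$.

**2.4. Theorem.** *Fix $\varepsilon,\theta,a\ge0$. Suppose that a deterministic procedure finds $(\varepsilon,\eta)$-predictions in time*
$$O\big(\eta^{-\theta}(L+m+\log(1/\eta))^a\big)$$
*for all problems* (P) *with listed constraints in which $X^*$ is a segment. Then for every $k$ and every $\delta>0$, satisfiability of $k$-CNF formulas can be decided in time $O(2^{(\theta+\delta)n})$. In particular, SETH implies $\theta\ge1$.*

## 3. The Lemmas

For any index set $I$, the point $s=N[c+\operatorname{cone}\{\nabla g_i\mid i\in I\}]$ satisfies
$$s=c+\sum_{i\in I}\lambda_i\nabla g_i,\qquad \lambda_i\ge0,\quad s\cdot\nabla g_i\ge0,\quad \lambda_i\,s\cdot\nabla g_i=0\quad(i\in I).\tag{3.0.1}$$
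Hence $c\cdot s=|s|^2$. By Carathéodory's theorem we may take the gradients with $\lambda_i>0$ to be linearly independent. These $\lambda_i$ then solve a nonsingular linear system of order at most $d$.

Cramer's rule, applied to these systems and to the vertices of $X$, gives an absolute integer $a_0$ such that $\Gamma=2^{L^{a_0}}$ has the following properties. The numbers $\sum\lambda_i$, $|c|$ and $c\cdot x_0-\min_Xc\cdot x$ are at most $\Gamma$. Each of $|s|$ and $R$ is either zero or at least $1/\Gamma$.

The *path* of a run starts at $x_0$ and moves with velocity $-s_k$ for a time $\alpha_k$, for $k=0,1,\dots$ in turn. Afterwards it rests at the limit. We write $x(t)$ for the path of the $0$-run.

**3.1. Lemma.** (i) *With all $\varepsilon_k=0$, Algorithm* 2.1 *terminates.*

(ii) *Every $\varepsilon$-run converges. Its path $z(t)$ is constant for $t\ge\Gamma^3$, and for almost all $t$ it satisfies*
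$$(c+z'(t))\cdot(z(t)-y)\le e(t),\qquad\forall y\in X,\tag{3.1.1}$$
*with $e(t)=\Gamma\varepsilon$.*

(iii) *If a Lipschitz curve $z$ in $X$ starts at $x_0$ and satisfies* (3.1.1) *almost everywhere on $[0,T]$, with $e$ integrable, then*
$$|z(T)-x(T)|^2\le2\int_0^Te(t)\,dt.$$
*In particular, the limit of an $\varepsilon$-run is within $\Gamma^2\sqrt{2\varepsilon}$ of $x^*$.*

*Proof.* By (3.0.1), each $g_i$ with $\lambda_i>0$ is constant during a step.

(i) It follows that $s_k\in c+C_0(x_{k+1})$. Some constraint active at $x_{k+1}$ has $s_k\cdot\nabla g_i<0$, so $s_k$ is not the point of least norm in this set. Thus $|s_k|$ decreases strictly. It has only finitely many possible values.

(ii) Step $k$ lowers the objective by $\alpha_k|s_k|^2\ge\alpha_k/\Gamma^2$. So $\sum\alpha_k\le\Gamma^3$. Since $|s_k|\le|c|$, the run converges, and its limit is a minimizer by the definition of a run. During a step the left side of (3.1.1) equals $\sum\lambda_i(g_i(y)-g_i(z(t)))\le\Gamma\varepsilon$. When the path is at rest it is nonpositive.

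(iii) Add (3.1.1) with $y=x(t)$ to the corresponding inequality for $x(t)$ with $y=z(t)$. This gives $(z'-x')\cdot(z-x)\le e$, which we integrate. ∎

The next lemma applies the error estimate of [15] to slowly growing steps.

**3.2. Lemma.** *Let $R>0$. Suppose that $0<h_1|c|\le\eta R/2$, that $h_k\le h_{k+1}\le(1+\eta)h_k$, and that $h_1+\dots+h_n\ge\Gamma^3$. Let $z_0=x_0$, and let $z_k$ be the projection of $z_{k-1}-h_kc$ onto $X$. Then $|z_n-x^*|\le\frac32\eta R$.*

*Proof.* Put $v_0=-c$, $v_k=(z_k-z_{k-1})/h_k$ and $e_k=-(c+v_k)\cdot v_k$. The projection satisfies
$$(c+v_k)\cdot(z_k-y)\le0,\qquad\forall y\in X.\tag{3.2.1}$$
Taking $y=z_{k-1}$ gives $e_k\ge0$. We also have $(c+v_{k-1})\cdot v_k\ge0$. This is trivial for $k=1$, and otherwise it is (3.2.1) for $k-1$ with $y=z_k$. Hence
$$0\le e_k\le\tfrac12(|v_{k-1}|^2-|v_k|^2).\tag{3.2.2}$$

Let $\bar z$ be the minimizer nearest $x_0$, and put $\psi_k=c\cdot(z_k-\bar z)\ge0$. By (3.2.1),
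$$2h_k\psi_k\le|z_{k-1}-\bar z|^2-|z_k-\bar z|^2,$$
so $\sum h_k\psi_k\le R^2/2$. Since $e_k\ge0$, we have $h_k|v_k|^2\le\psi_{k-1}-\psi_k$. Summation by parts yields
$$\sum h_k^2|v_k|^2\le h_1\psi_0+\eta\sum h_k\psi_k\le\eta R^2.\tag{3.2.3}$$

Put $t_k=h_1+\dots+h_k$. The piecewise linear curve with value $z_k$ at time $t_k$ satisfies (3.1.1) on $[t_{k-1},t_k]$ with $e(t)=(t_k-t)e_k$. Lemma 3.1(iii), (3.2.2), another summation by parts and (3.2.3) give
$$|z_n-x^*|^2\le\sum h_k^2e_k\le\tfrac12h_1^2|c|^2+\tfrac32\eta\sum h_k^2|v_k|^2\le\tfrac{13}8\eta^2R^2.\qquad∎$$

We now give a way of prescribing the path of the $0$-run.

A *circuit* consists of variables $y_0,\dots,y_p$ and, for each $i\ge1$, a finite nonempty set $\mathcal L_i$ of affine functions of $y_0,\dots,y_{i-1}$. We call $y_1,\dots,y_p$ *gates*. For $u\in[-U,U]$ put
$$y_0(u)=u,\qquad y_i(u)=\max_{\ell\in\mathcal L_i}\ell(y_0(u),\dots,y_{i-1}(u)).$$

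We add finitely many variables $w_e$, called *stores*, with *masses* $\omega_e>0$. Let continuous piecewise affine functions $w_e(u)\in[0,1]$ be given. Let $\Phi$ be a finite set of affine functions of the gates and stores, all nonnegative along the curve $(y(u),w(u))$.

For $Q\ge1$, call this curve *$Q$-balanced* if $|y_i|\le QU$ along it and $[-U,U]$ can be divided into finitely many intervals with the following property. On each interval the curve is affine, $|y_i'|\le Q$, and there are numbers $\pi_\varphi\ge0$, positive only for those $\varphi\in\Phi$ that vanish on the interval, such that
$$\omega_ew_e'=\sum_\varphi\pi_\varphi\frac{\partial\varphi}{\partial w_e}\quad\forall e,\qquad\Big|\sum_\varphi\pi_\varphi\frac{\partial\varphi}{\partial y_i}\Big|\le Q\quad\forall i\ge1.\tag{3.3.1}$$
Here primes denote derivatives in $u$.

Put $A_{ji}=\max_{\ell\in\mathcal L_j}|\partial\ell/\partial y_i|$, and define $\gamma_p,\dots,\gamma_0$ by
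$$\gamma_i=5Q+2\sum_{j>i}A_{ji}\gamma_j.\tag{3.3.2}$$

**3.3. Lemma.** *Let the curve be $Q$-balanced and let $0<\mu\le1/(2\gamma_0)$. Consider the problem of minimizing $-y_0+\mu\sum_{i\ge1}\gamma_iy_i$ subject to*
$$|y_0|\le U,\quad |y_i|\le QU,\quad y_i\ge\ell(y)\ \ (\ell\in\mathcal L_i),\quad 0\le w_e\le1,\quad\varphi\ge0\ \ (\varphi\in\Phi).$$
*Write it in the Euclidean coordinates*
$$x=\big(y_0,\ (\sqrt\mu\,y_i)_{i\ge1},\ (\sqrt{\mu\omega_e}\,w_e)_e\big),$$
*and suppose its data are rational. If $x_0$ is the point of the curve with $u=-U$, then $x^*$ is the point with $u=U$. Every minimizer has $y=y(U)$.*

*Proof.* Refine the intervals so that, on each, one function $\ell_i\in\mathcal L_i$ attains the maximum throughout. Fix an interval and put $F_i=\sum\pi_\varphi\,\partial\varphi/\partial y_i$. For $v\in[0,2]$ define $\Lambda_p,\dots,\Lambda_1$ by
$$\Lambda_i=\gamma_i+v(y_i'-F_i)+\sum_{j>i}\Lambda_j\frac{\partial\ell_j}{\partial y_i}.$$
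Since $|v(y_i'-F_i)|\le4Q$, backward induction and (3.3.2) give $0<\Lambda_i<2\gamma_i$. The right side of
$$v=1-\mu\sum_{j\ge1}\Lambda_j\frac{\partial\ell_j}{\partial y_0}\tag{3.3.3}$$
is therefore a continuous function of $v$ with values in $[\frac12,\frac32]$. So (3.3.3) has a solution in that range. Traverse the interval with $du/dt=v$, and consider the affine function
$$W=y_0-\mu\sum\gamma_iy_i+\Big[\mu\sum\Lambda_i(y_i-\ell_i)+\mu v\sum\pi_\varphi\varphi\Big].$$
Its partial derivatives in $y_0$, $y_i$ and $w_e$ are $v$, $\mu vy_i'$ and $\mu\omega_evw_e'$. In the coordinates $x$, the velocity of the curve is thus $\nabla W$. So $c$ plus the velocity is the gradient of the bracket. The bracket is nonnegative on $X$ and vanishes at the current point. This proves (3.1.1) with $e=0$.

Next take the last interval and put $v=0$ in the definitions of $\Lambda_i$ and $W$. Then $W$ depends on $y_0$ alone, with a slope $\lambda\ge\frac12$. Up to a constant, the objective equals
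$$\lambda(U-y_0)+\mu\sum\Lambda_i(y_i-\ell_i).$$
All terms are nonnegative on $X$ and vanish at the end of the curve. So the end is a minimizer. Every minimizer has $y_0=U$ and $y_i=\ell_i(y)$ for all $i\ge1$, whence $y=y(U)$.

Let the curve rest at its end. By Lemma 3.1(iii) it coincides with $x(t)$. ∎

## 4. The Construction

We first explain the idea informally. A circuit that folds its input will visit $N$ cases in turn. In Lemma 3.3 this requires $\mu$ of order $1/N$, so a store of unit mass moves by about $N^{-3/2}$ of the diameter. Recording the answer in such a store would give only the exponent $2/3$. We recover nearly all of the missing factor $N^{1/2}$ by repeatedly letting $B$ stores push one store that is $B/16$ times as heavy. For this to work, different outcomes must differ in a fixed fraction of the pushing stores. A Reed–Solomon code ensures that they do.

Fix $B=2^\beta\ge16$ with $\beta$ even. Let $Z=\{0,\dots,B-1\}$, let $H$ be a nonempty subset of $Z$, and let $\sigma=(\sigma_1,\dots,\sigma_\beta)$ be a bijection of $Z$ onto $\{\pm1\}^\beta$. Let $q>B$ be a prime, so that $Z\subset\mathbb F_q$.

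Let $P\in\mathbb F_q[z_1,\dots,z_D]$ have degree at most $B/2$ in each variable. Put $P_0=P$ and
$$P_j(z_{j+1},\dots,z_D)=\sum_{z\in H}P_{j-1}(z,z_{j+1},\dots,z_D).\tag{4.0.1}$$
We shall build a problem whose selected minimizer shows whether $P_D=0$. The symbol $\mathrm{poly}$ denotes a quantity bounded by a polynomial in $D+q$. The polynomial may depend on $B$ and on other fixed parameters.

**4.1. The clocks.** Put $U_j=8(2B)^j$, $U=U_D$ and $u_D=y_0$. For $j=D,\dots,1$ define
$$\begin{aligned}f_{j,1}&=\min\{\max\{u_j,-U_j/2\},\,U_j/2\},\\ f_{j,l+1}&=|f_{j,l}|-U_j/2^{l+1}\qquad(1\le l\le\beta),\\ u_{j-1}&=f_{j,\beta+1}.\end{aligned}\tag{4.1.1}$$
Then $|f_{j,l}|\le U_j/2^l$ and $|u_j|\le U_j$. These quantities are affine functions of a *chain* of $D(\beta+2)$ gates. Each gate of the chain depends only on its predecessor, with slopes in $\{0,\pm1\}$.

For $0\le j\le D$ add a gate $r_j=|u_j|$. We have
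$$|f_{i,l}|\ge U_j-r_j\qquad(i>j,\ 1\le l\le\beta).\tag{4.1.2}$$
To see this, call the distance from a variable to the nearer end of its range its margin. The margin of $f_{i,l+1}$ is the smaller of $|f_{i,l}|$ and the margin of $f_{i,l}$. The margin of $f_{i,1}$ is at most that of $u_i$. So (4.1.2) follows by induction along the chain.

A *pass of level $j$* is a maximal open interval of values of $u$ on which $r_j<U_j$. On it $u_j$ crosses its range with constant slope $\pm1$. Thus $r_j$ falls from $U_j$ to $0$ in the first half of the pass and rises back in the second half.

By (4.1.2), for $i>j$ the signs of $f_{i,1},\dots,f_{i,\beta}$ are constant on the pass. Write them as $\sigma(z_i)$, and call $(z_{j+1},\dots,z_D)$ the *address* of the pass. Set $z_{D+1}=0$.

Each absolute value in (4.1.1) doubles the number of crossings. Hence a pass of level $j\ge1$ contains exactly $B$ passes of level $j-1$, one for each $z_j\in Z$. They lie where $r_j<U_j/2$. Where $r_j\ge U_j/2$, we have $u_i=U_i$ for all $i<j$.

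The *window* of a pass of level $j$ is the part where $U_j/2<r_j<3U_j/4$. It consists of one interval in each half. Add the gates $G_{D,0}=|r_D-5U_D/8|$ and
$$G_{j,z}=\max\Big\{|r_j-5U_j/8|,\ \max_{l\le\beta}\big(-\sigma_l(z)f_{j+1,l}\big)\Big\}\qquad(j<D,\ z\in Z).$$
By (4.1.2),
$$G_{j,z}<U_j/8\iff u\text{ is in the window of a pass of level }j\text{ with }z_{j+1}=z,\tag{4.1.3}$$
and in that case $G_{j,z}=|r_j-5U_j/8|$.

Finally, using two gates for each, form
$$b_{j,l}=\max\{f_{j,l},-1\}-\max\{f_{j,l},1\}+1\qquad(1\le j\le D,\ 1\le l\le\beta).$$
These quantities lie in $[-1,1]$. In the window of a pass of level $0$ they equal $\sigma_l(z_j)$.

**4.2. Tables.** The polynomial $P$ enters only through a *table*. We allow at most two further layers of gates computed from the $b_{j,l}$. There are $\mathrm{poly}$ of these gates, and they have integer coefficients bounded by $\mathrm{poly}$.

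A table for $P$ is a list of pairs $(T,a)$ with $a\in\mathbb F_q$. Here $T$ is an affine function of the gates, with slopes in $\{0,\pm1\}$ and an integer constant term bounded by $\mathrm{poly}$. We require:

- $T\ge0$ for all $u$;
- throughout the window of the pass of level $0$ with address $\mathbf z\in Z^D$, one pair has $T=0$ and $a=P(\mathbf z)$, and all other pairs have $T\ge1$.

Every $P$ has the *full table*, which needs no further gates:
$$T_{\mathbf z}=\sum_{j,l}\big(1-\sigma_l(z_j)b_{j,l}\big),\qquad a=P(\mathbf z)\qquad(\mathbf z\in Z^D).\tag{4.2.1}$$

**4.3. The stores.** The stores of level $j$, for $0\le j<D$, are $w_{j,z,a}$ with $z\in Z$ and $a\in\mathbb F_q$. Level $D$ has the single store $w_{D,0,0}$. A store of level $j$ has mass $\omega_j=(B/16)^j$. The set $\Phi$ consists of the left sides of the following constraints.

For each $z\in Z$ and each pair $(T,a)$ of the table,
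$$w_{0,z,a}-1+G_{0,z}+T\ge0.\tag{4.3.1}$$
For each store $w_{j,z,a}$ with $j\ge1$, and each univariate polynomial $p$ over $\mathbb F_q$ of degree at most $B/2$ with $\sum_{z'\in H}p(z')=a$,
$$w_{j,z,a}+2+\frac{16G_{j,z}}{U_j}-\frac4B\sum_{z'\in Z}w_{j-1,z',p(z')}\ge0.\tag{4.3.2}$$
For $1\le j\le D$ and all $z$, $a$ and $l$,
$$4-4r_j/U_j-w_{j-1,z,a}\ge0,\tag{4.3.3}$$
$$1\pm b_{j,l}\ge0.\tag{4.3.4}$$

**4.4. Lemma.** *There are functions $w_{j,z,a}(u)$, zero at $u=-U$, for which the curve is $Q$-balanced with an integer $Q\le\mathrm{poly}$. At $u=U$ the store $w_{D,0,0}$ equals $1$ if $P_D=0$, and $0$ otherwise.*

*Proof.* We define the motion recursively. A pass of level $j$ will leave all stores of lower level at zero. It will raise the store $w_{j,z_{j+1},a}$, where $a=P_j(z_{j+1},\dots,z_D)$, from $0$ to $1$, provided that this store exists. It will move no other store of level $j$ or higher. Stores are constant except as described below.

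*Level $0$.* While $r_0$ falls from $6$ to $5$, set the store in question equal to $6-r_0$.

*Level $j\ge1$.* The pass begins with all stores of lower level at zero. Let
$$p^*(z)=P_{j-1}(z,z_{j+1},\dots,z_D).$$
After the $B$ passes of level $j-1$, the stores $w_{j-1,z,p^*(z)}$, $z\in Z$, equal $1$. Call them the *inputs*. The other stores of level $j-1$ are zero. Two motions follow.

(a) While $r_j$ rises from $U_j/2$ to $5U_j/8$, put $\tau=8r_j/U_j-4\in[0,1]$. Set $w_{j,z_{j+1},a}=\tau$, and set each input equal to $1-\tau/4$. This motion is omitted if $j=D$ and $P_D\ne0$.

(b) While $r_j$ rises from $3U_j/4$ to $U_j$, set each input equal to the smaller of its previous value and $4-4r_j/U_j$.

This completes the definition and gives the stated final value. Motions belonging to different passes occupy disjoint intervals.

*Feasibility.* Constraints (4.3.4) hold by 4.1. Stores of level $j-1$ are nonzero only in a pass of level $j$, after $r_j$ has first reached $U_j/2$. Together with (b), this gives (4.3.3).

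A constraint (4.3.1) or (4.3.2) holds automatically if its gate satisfies $G_{j,z}\ge U_j/8$. By (4.1.3) we need only examine the window of a pass of level $j$ with $z_{j+1}=z$.

For $j=0$, only the pair with $T=0$ matters. Its constraint reads $w_{0,z,a}\ge1-|r_0-5|$. Equality holds while the store rises, and afterwards the store equals $1$.

Let $j\ge1$. In the first half of the window all stores of level $j-1$ are zero, so (4.3.2) holds. Consider the second half. If $p\ne p^*$, the two polynomials agree at no more than $B/2$ points. The sum in (4.3.2) is then at most $B/2$, and the constraint holds. If $p=p^*$, then by (4.0.1) the constraint concerns the store raised in (a). During (a) its left side is
$$\tau+2+2(1-\tau)-4(1-\tau/4)=0.$$
In the rest of the window it is $16G_{j,z}/U_j\ge0$.

*Balance.* Where no store moves, take all $\pi_\varphi=0$. During a motion of level $0$, take $\pi=1$ for the constraint (4.3.1) just considered. Its slopes in the gates are at most $2$ in absolute value.

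During (a), take $\pi=8\omega_j/U_j$ for the constraint (4.3.2) belonging to $z_{j+1}$ and $p^*$. The raised store has derivative $8/U_j$, as (3.3.1) requires. Each input has derivative $-2/U_j$, and
$$\omega_{j-1}\Big(-\frac2{U_j}\Big)=-\frac4B\,\pi,$$
because $\omega_j=B\omega_{j-1}/16$. The only nonzero sum in the second part of (3.3.1) is $128\omega_j/U_j^2\le2$.

While the inputs move in (b), take $\pi=4\omega_{j-1}/U_j$ for each of their $B$ constraints (4.3.3). The first part of (3.3.1) holds. The only nonzero sum in the second part has absolute value $256\omega_j/U_j^2\le4$.

Finally, the gates of the chain have slopes at most $1$ in absolute value. The other gates form at most three layers, and their number and their linear coefficients are bounded by $\mathrm{poly}$. So $|y_i'|\le Q$ and $|y_i|\le QU$ hold with an integer $4\le Q\le\mathrm{poly}$ that can be computed from the circuit alone. ∎

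**4.5. Lemma.** *Fix $\varepsilon\ge0$. From a table for $P$ one obtains a problem* (P) *with $L\le\mathrm{poly}$, in which $X^*$ is a segment, and an accuracy $\eta_0$ with*
$$1/\eta_0\le(16B)^D\,\mathrm{poly}.\tag{4.5.1}$$
*Comparing one coordinate of any $(\varepsilon,\eta_0)$-prediction with a known threshold decides whether $P_D=0$. For the full table, only the constraints* (4.3.1) *depend on $P$.*

*Proof.* Expanding (3.3.2) expresses $\gamma_0/(5Q)$ as a sum over the directed paths of the circuit that start at $y_0$. Each edge $i\to j$ contributes a factor $2A_{ji}$. Such a path follows the chain, with a factor at most $2$ per edge, and then takes at most three edges outside it. Thus
$$\gamma_0\le2^{D(\beta+2)}\,\mathrm{poly}=(4B)^D\,\mathrm{poly}.$$

Let $\mu$ be the largest power of $1/4$ with $\mu\gamma_0\le\frac12$, and apply Lemma 3.3. All the square roots are rational, and $L\le\mathrm{poly}$.

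At a minimizer $y=y(U)$, so $r_j=U_j$ for all $j$. Then (4.3.3) forces all stores below level $D$ to vanish, while $w_{D,0,0}$ is free in $[0,1]$. So $X^*$ is a segment. Its length is
$$\xi=\sqrt{\mu\omega_D}\ge\frac{(4B)^{-D/2}(B/16)^{D/2}}{\mathrm{poly}}=\frac{8^{-D}}{\mathrm{poly}}.$$
By Lemma 4.4, the corresponding coordinate of $x^*$ is $\xi$ if $P_D=0$, and $0$ otherwise.

Every coordinate on $X$ is at most $QU$ in absolute value. Hence $\operatorname{diam}X\le2dQU\le(2B)^D\,\mathrm{poly}$. Put $1/\eta_0=\lceil16dQU/\xi\rceil$. Then (4.5.1) holds, and $\eta_0\operatorname{diam}X\le\xi/8$.

It remains to allow for the tolerance. Choose a positive integer $J$ of $\mathrm{poly}$ bits with $\Gamma^2\sqrt{2\varepsilon/J}\le\xi/8$. Replace $x_0$ by $Jx_0$ and each $g_i(x)$ by $Jg_i(x/J)$. The $\varepsilon$-runs of the new problem are the $(\varepsilon/J)$-runs of the old one multiplied by $J$. By Lemma 3.1(iii), an $(\varepsilon,\eta_0)$-prediction for the new problem is within $J\xi/4$ of $Jx^*$. So the threshold $J\xi/2$ decides whether $P_D=0$. ∎

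## 5. Proofs of the Theorems

*Proof of Theorem* 2.2. We use the ellipsoid method [8]. Given a separation oracle, it solves (P) in time polynomial in $L$. It also approximates the projection of a rational point onto $X$ to within $\rho$, in time polynomial in $L$, $\log(1/\rho)$ and the length of the point.

If $x_0\in X^*$, return it. Otherwise let $\nu=1/\eta$ and $h_1=\eta/(2\Gamma^2)$. Let $h_k$ run in increasing order through the numbers
$$h_12^i(1+j/\nu),\qquad i\ge0,\quad0\le j<\nu,$$
until it exceeds $\Gamma^3$. This takes $n=O(\eta^{-1}\log(\Gamma/\eta))$ steps, and Lemma 3.2 applies.

Compute each projection on a fixed dyadic grid, with error at most $\eta/(2n\Gamma)$. The numbers involved have length polynomial in $L+\log(1/\eta)$. Since projections are nonexpansive, the errors add up to at most $\eta R/2$. The result is within $2\eta R$ of $x^*$. By Lemma 3.1(iii) it is within $3\eta R$ of the limit of every $\varepsilon$-run with $\varepsilon\le\eta^2/(2\Gamma^6)$. Now replace $\eta$ by $\eta/3$. ∎

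*Proof of Theorem* 2.3. Fix $B$ so large that $B/4>(16B)^{1-\delta}$. Fix a prime $q>B$ and a set $H$ with $|H|=B/4$. Given $\eta$, let $D$ be the largest integer for which the right side of (4.5.1) is at most $1/\eta$. For small $\eta$ we then have
$$\eta^{-1+\delta}<|H|^D.\tag{5.1}$$

Take the problems given by Lemma 4.5 for the full tables of all $P$ of degree at most $B/2$ in each variable. There are $O(D)$ gates and stores, and $D=O(\log(1/\eta))$. This proves (i).

The oracle tests the constraints in a fixed order, with (4.3.1) last. Suppose that the query point satisfies all the other constraints. Then $w\ge0$, $G_{0,z}\ge0$ and $|b_{j,l}|\le1$ there. A constraint (4.3.1) can fail only if $T_{\mathbf z}<1$. By (4.2.1) this forces $\sigma_l(z_j)b_{j,l}>0$ for all $j$ and $l$, and so the query point determines $\mathbf z$. Each oracle call can therefore be answered from at most one value of $P$.

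Let $S\subset Z^D$ have fewer than $|H|^D$ points. By a dimension count, some nonzero polynomial of degree less than $|H|$ in each variable vanishes on $S$. It is nonzero at some point of $H^D$. Multiply it by the Lagrange polynomial of that point on the grid $H^D$, and rescale. We obtain a polynomial $V$, of degree at most $2(|H|-1)\le B/2$ in each variable, with
$$V=0\ \text{ on }S,\qquad\sum_{\mathbf z\in H^D}V(\mathbf z)=1.$$
The map $P\mapsto P+V$ shows that any prescribed values on $S$ are taken by equally many $P$ with $P_D=0$ and with $P_D=1$.

Choose $P$ uniformly among the polynomials with $P_D\in\{0,1\}$. By (5.1) and the preceding paragraph, the sequence of answers seen by a deterministic procedure is independent of $P_D$. By Lemma 4.5, the procedure returns an $(\varepsilon,\eta)$-prediction with probability at most $\frac12$. Averaging over the random choices of a randomized procedure proves (ii). ∎

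*Proof of Theorem* 2.4. Fix $k$ and $\kappa>0$. We use the sparsification lemma [10]. It provides a constant $\Delta_0$ such that a $k$-CNF formula in $n$ variables can be written, in time $2^{\kappa n}n^{O(1)}$, as a disjunction of at most $2^{\kappa n}$ $k$-CNF formulas in the same variables, each with at most $\Delta_0n$ clauses.

In each of these formulas at most $\kappa n$ variables occur more than $\Delta=\lceil k\Delta_0/\kappa\rceil$ times. Try all values of those variables. We are left with at most $2^{2\kappa n}$ formulas in which every variable occurs at most $\Delta$ times. Consider one of them. We may assume that it has $M\ge1$ clauses, none of them empty.

*The polynomial.* Fix an integer $\rho\ge3$ with $128\Delta\rho\le2^{\kappa\rho}$. Let $B$ be the least power of $4$ that is at least $2\Delta\rho2^\rho$. Then
$$16B\le2^{(1+\kappa)\rho}.\tag{5.2}$$
Put $H=\{0,\dots,2^\rho-1\}$ and $D=\lceil n/\rho\rceil$. After adding unused variables, split the variables into $D$ groups of $\rho$.

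Let $q>B$ be a prime. Represent the $i$th variable of the $j$th group by the polynomial in $z_j$, of degree less than $2^\rho$, which on $H$ gives the $i$th binary digit of $z_j$. A negated variable is represented by $1$ minus this polynomial. For a clause $C$ with literals represented by $\chi_1,\chi_2,\dots$, put
$$P^C=1-\prod_i(1-\chi_i),\qquad P=\prod_CP^C.$$
The degree of $P$ in each variable is at most $\Delta\rho2^\rho\le B/2$. The sum $P_D$ is the number of satisfying assignments modulo $q$.

*A short table.* Let $\zeta$ generate the multiplicative group of $\mathbb F_q$. For $\mathbf z\in Z^D$, define $E_C(\mathbf z)\in\{0,\dots,q-2\}$ by $P^C(\mathbf z)=\zeta^{E_C(\mathbf z)}$ when $P^C(\mathbf z)\ne0$. Otherwise put $E_C(\mathbf z)=Mq$. Then
$$P(\mathbf z)=a\Big(\sum_CE_C(\mathbf z)\Big),\qquad\text{where } a(s)=\begin{cases}\zeta^s,&s<Mq,\\0,&s\ge Mq.\end{cases}$$

The function $E_C$ depends on $t\le k\beta$ of the signs $\sigma_l(z_j)$. Regard it as a function on $\{\pm1\}^t$, and let $b$ be the vector of the corresponding $b_{j,l}$. The gate
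$$Y_C=\max_{\upsilon\in\{\pm1\}^t}\big(E_C(\upsilon)-Mq\,(t-\upsilon\cdot b)\big)$$
equals $E_C(b)$ whenever $b\in\{\pm1\}^t$. For each integer $0\le s\le M^2q$, add the gate $T_s=|\sum_CY_C-s|$. The pairs $(T_s,a(s))$ form a table for $P$.

*The running time.* Since $B$ is fixed, the number $q^{B/2+1}$ of polynomials in (4.3.2) is polynomial in $q$. So the problem of Lemma 4.5 can be listed in time polynomial in $n+q$. By (4.5.1) and (5.2), the assumed procedure decides whether $q$ divides the number of satisfying assignments in time $2^{(1+\kappa)\theta n}(n+q)^{O(1)}$.

Do this for the first $\rho D+1$ primes above $B$. They are $O(n\log n)$, and their product exceeds $2^{\rho D}$. The formula is therefore unsatisfiable exactly when all of them divide the count. The total time is $2^{(2\kappa+(1+\kappa)\theta)n}n^{O(1)}$, and $\kappa$ is arbitrary. ∎

## 6. Smooth Problems

The lower bound is not caused by the lack of smoothness in (P). It passes to the gradient flow of a convex function with Lipschitz gradient.

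**6.1. Corollary.** *Assume SETH and let $0\le\theta<1$. Consider functions $F=\frac12\sum_i\max\{\ell_i,0\}^2$, where the $\ell_i$ are listed rational affine functions and $\min F=0$. No deterministic procedure finds the limit of the gradient flow of $F$ from a given rational $x_0$, to within $\eta\operatorname{dist}(x_0,\operatorname{argmin}F)$, in time $\eta^{-\theta}$ times a polynomial in the length of the input.*

*Proof.* Given (P), let $v^*$ be its optimal value and put $J=\Gamma/\eta$. Set
$$p(x)=(c\cdot x-v^*)^+,\qquad F=\tfrac12p^2+\tfrac12J^2\sum(g_i^+)^2.$$
Then $\operatorname{argmin}F=X^*$. Let $z(t)$ be the gradient flow from $x_0$. By convexity, $\frac{d}{dt}\frac12|z-y|^2\le-F(z)$ for $y\in X^*$. So $z(t)$ converges to some $z^*\in X^*$, and $\int_0^\infty p(z)^2\,dt\le R^2$.

Put $\tau(t)=\int_0^tp(z)$, and let $\lambda_i$ be the multipliers (3.0.1) of the path of the $0$-run at time $\tau$. We have $\nabla g_i\cdot(z-x(\tau))\ge g_i(z)$, with equality if $\lambda_i>0$. Using right derivatives, we get
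$$\frac d{dt}\tfrac12|z-x(\tau)|^2\le\sum_i\big(p(z)\lambda_ig_i^+(z)-J^2g_i^+(z)^2\big)\le\frac{\Gamma^2p(z)^2}{4J^2}.$$
Hence $|z(t)-x(\tau(t))|\le\eta R$ for all $t$. By (3.1.1), the distance from $x(\tau)$ to the minimizer $z^*$ is nonincreasing in $\tau$. Thus $|x^*-z^*|\le\eta R$.

A procedure of the kind described would therefore give $(0,2\eta)$-predictions, contrary to Theorem 2.4. ∎

Theorems 2.3 and 2.4 apply a fortiori to the piecewise affine problems of [19, Theorem 4.2]. We have proved the matching upper bound only for linear objectives and for zero or small tolerance. The dimension in Theorem 2.3 grows like $\log(1/\eta)$, and we do not know the best exponent for the oracle problem in a fixed dimension.
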